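# How Large a Clique Can Multi-Link Lookahead Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-link lookahead search learns a decomposable Markov network by adding at most $k$ links at a time, whenever they lower the entropy by more than a threshold $\delta$. Its complexity bound is exponential in the size $\eta$ of the largest clique it builds. We determine how large $\eta$ can be. Let there be $N$ variables with at most $q$ values each, and put $B=(\log q)/\delta$. Single link search satisfies $\eta\le(1+o(1))B\ln N$ on every dataset. For $k\ge2$ the bound becomes $\eta\le(1+o(1))\sqrt{2(k-1)BN}$. Both orders of growth are attained with binary variables, and both leading constants are asymptotically sharp as $B$ grows. The jump is caused by link sets that create several maximal cliques at once. Excluding these gives $\eta\le(1+o(1))kB\ln N$, which is sharp in the same sense.

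## 1 INTRODUCTION

In a *pseudo independent* (PI) model, a group of variables is collectively dependent although parts of it are marginally independent. Parity constraints are the standard example. To learn such models, Xiang, Wong and Cercone [12] let a search add several links at once. Hu and Xiang [7] introduced backtracking, so that links learned for one submodel can bring another within reach. They observed that their algorithm ML can therefore complete submodels that need more links than it looks ahead. Interacting submodels were studied further in [11].

How far can this process go? The question also concerns cost. For $N$ binary variables, $n$ cases and lookahead $k$, the complexity given in [7] is

$$O\big(N^{2(k+1)}(n+\eta(\eta\log\eta+2^\eta))\big),\tag{1}$$

where $\eta$ is the maximum clique size. Other methods take a cap on $\eta$ as an input [3, 10]. ML has none, and only its threshold $\delta$ restrains the cliques.

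Entropy arguments are known to bound the neighborhood that a greedy search selects for one variable [1], and to prune parent sets in Bayesian networks [2]. In a chordal search, a link may be justified by the entropy of a third variable, so these arguments do not bound cliques. Applied to the whole graph, they show only that at most $kBN$ links are added, and hence that $\eta\le\sqrt{2kBN}+1$. The analysis of forward selection in [4] concerns the work per step. We know of no earlier determination of the worst-case $\eta$.

Table 1 summarizes our results. A link set is *simple* if it creates only one new maximal clique. A single link is always simple. The upper bounds hold for every dataset and every order of search. The lower bounds hold for the greedy algorithm itself, however it breaks ties, on domains for which it returns an I-map.

Table 1: Worst-case clique size for fixed $k$ and $B$ as $N\to\infty$.

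| search | upper bound | attained for large $B$ and $q$ | attained for $q=2$, small $\delta$ |
|---|---|---|---|
| simple link sets, including $k=1$ | $(1+o(1))kB\ln N$ | $(kB-O_k(B^{2/3}))\ln N$ | $\Omega(\log N)$ |
| ML with $k\ge2$ | $(1+o(1))\sqrt{2(k-1)BN}$ | $\sqrt{2(k-1)(B-O(k^3))N}$ | $\Omega(\sqrt N)$ |

Familiarity with chordal graphs, junction trees and I-maps is assumed. Section 2 fixes notation and section 3 proves the upper bounds. Section 4 shows how to design a domain that leads the search to a chosen graph. Section 5 uses this to prove the lower bounds. Section 6 returns to (1) and shows that the jump already occurs on datasets of polynomial size.

## 2 BACKGROUND

Let $V$ be a set of $N$ variables with at most $q$ values each. Entropies $H(\cdot)$ are in bits, and $\log$ has base 2. They refer to a fixed probabilistic domain model (PDM), which may be the empirical distribution of a dataset. We assume $B=(\log q)/\delta>1$.

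A clique need not be maximal. An ordering of the nodes of a graph is *perfect* if the earlier neighbors $\pi(v)$ of each node $v$ form a clique. A chordal graph has a perfect ordering that begins with any given clique in any given order. The decomposable Markov network on a chordal graph $G$ has entropy
$$h(G)=\sum_v H(v\mid\pi(v)),$$
which does not depend on the perfect ordering [9].

**Definition 1 (Move, run)** *A **move** on a chordal graph $G$ is a nonempty set $L$ of at most $k$ new links such that $G+L$ is chordal. Its **gain** is $h(G)-h(G+L)$. A **run** is a sequence of moves, starting from the empty graph, each with gain greater than $\delta$.*

ML [7] performs a run. An $i$-link *pass* examines the moves $L$ of exactly $i$ links that lie within one clique of $G+L$. It adopts the best of them if its gain exceeds $\delta$. We need only two facts about the order of passes. ML begins by repeating single link passes until one fails, and it halts only after a $k$-link pass has failed.

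**Definition 2 (Simple move)** *A move is **simple** if exactly one maximal clique of $G+L$ is not a clique of $G$. **SML** is ML restricted to simple moves.*

All moves adopted in the two experiments of [7] are simple, but ML allows others. Let $x_1,\dots,x_s$ be a clique with $s\ge3$. Let $y$ be joined to all of it except $x_s$, and let $z$ be joined only to $y$ and $x_{s-1}$. The move $\{yx_s,zx_s\}$ lies within the new clique $\{z,y,x_{s-1},x_s\}$. It also creates the clique $\{y,x_1,\dots,x_s\}$.

Between two nested chordal graphs there is a chain of chordal graphs that differ by one link at a time [9, Lemma 2.21]. We use this to split each move into *steps*. Suppose a step adds the link $aa'$ to $G$, and let $S$ be the set of common neighbors of $a$ and $a'$. Since $G$ has no chordless 4-cycle, $S$ is a clique. We call $S\cup\{a,a'\}$ the *clique of the step* and $|S|+1$ its *level*.

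Take a perfect ordering of $G+aa'$ that begins with $S,a,a'$. No later node is joined to both $a$ and $a'$, so the ordering is also perfect for $G$. The step changes only $\pi(a')$, from $S$ to $S\cup\{a\}$. This gives the known formula [4] for its gain:
$$I(a;a'\mid S)=H(Sa)+H(Sa')-H(S)-H(Saa')\ge0.\tag{2}$$

## 3 UPPER BOUNDS

Fix a run, split into steps. Let $G$ be its final graph and let $K$ be a largest clique of $G$, of size $\eta$. We compare the number of moves that a set of variables can pay for with the number of steps that it must contain.

**Lemma 3** *For each nonempty $U\subseteq V$, at most $B(|U|-1)$ moves have the cliques of all their steps inside $U$.*

Proof:

Follow the subgraph induced on $U$ through the run. It stays chordal, and by (2) its entropy never increases. The entropy starts at $\sum_{v\in U}H(v)$. It ends no lower than the entropy of the first node of a perfect ordering, so it falls by at most $(|U|-1)\log q$. A step whose clique lies in $U$ has the same gain in the induced graph as in the whole graph. Each move being counted therefore lowers the entropy by more than $\delta$. □

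**Lemma 4** *Let $U\subseteq V$ and $j\ge1$. The number of steps with $a,a'\in U$ and $|S\cap U|=j-1$ equals the number of nodes with at least $j$ earlier neighbors in a perfect ordering of $G[U]$.*

Proof:

The chromatic polynomial of a chordal graph is $\prod_v(x-|\pi(v)|)$. Hence the multiset of the numbers $|\pi(v)|$ does not depend on the perfect ordering. In the graph induced on $U$, a step with $a,a'\in U$ raises one of these numbers from $|S\cap U|$ to $|S\cap U|+1$ and leaves the others unchanged. □

Take a junction tree of $G$, allowing empty separators. For $1\le j<\eta$, cut each tree edge whose separator has fewer than $j$ nodes. Let $W_j$ be the union of the cliques still connected to $K$. Then $W_1\supseteq W_2\supseteq\dots\supseteq K$. Put $w_j=|W_j|-j$, so that $w_j\ge\eta-j$.

**Lemma 5** *(a) A clique of $G$ with at least $j$ nodes in $W_j$ is contained in $W_j$.*

*(b) The graph $G[W_j]$ has at least $jw_j$ links, and exactly $w_j$ steps of level $j$ have their clique inside $W_j$.*

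Proof:

If a maximal clique has been cut off from $K$, its intersection with $W_j$ lies in a separator of size less than $j$. This proves (a).

Order $W_j$ by listing $K$ and then working outward in the junction tree. This ordering is perfect, and every node after the first $j$ has at least $j$ earlier neighbors. The bound on links follows. By Lemma 4, exactly $w_j$ steps have $a,a'\in W_j$ and $|S\cap W_j|=j-1$. By (a), these are precisely the steps of level $j$ with clique inside $W_j$. □

**Theorem 6** *Every run of simple moves, and in particular every single link run, satisfies*
$$\eta\le kB\left(1+\sqrt{3+\ln N}\right)^2.$$

Proof:

Assume $\eta\ge2$. Put $\beta=kB$ and $t_j=w_j+\dots+w_{\eta-1}$, with $t_\eta=0$. By Lemma 5(b), at least $t_j$ steps of level at least $j$ have their clique inside $W_j$.

Consider a move that contains such a step. Its unique new maximal clique contains the cliques of all its steps, and lies in $W_j$ by Lemma 5(a). Lemma 3 therefore counts this move. A move has at most $k$ steps, so
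$$t_j\le\beta(|W_j|-1)\le\beta(t_j-t_{j+1})+\beta\eta.\tag{3}$$
Write $y_j=t_j-\beta\eta$. Then (3) gives $(\beta-1)y_j\ge\beta y_{j+1}$. Hence $y_j\ge e^{1/\beta}y_{j+1}$ whenever $y_{j+1}\ge0$.

Let $m=\lceil2\sqrt{\beta\eta}\,\rceil$, and first suppose $m<\eta$. Then $t_{\eta-m}\ge1+\dots+m\ge2\beta\eta$, so $y_{\eta-m}\ge\beta$. Consequently
$$\beta N\ge t_1\ge y_1\ge\beta e^{(\eta-m-1)/\beta}.$$
Thus $\eta\le\beta\ln N+2\sqrt{\beta\eta}+2$, and this also holds when $m\ge\eta$. It follows that $(\sqrt\eta-\sqrt\beta)^2\le\beta(\ln N+3)$. □

For general moves the argument fails, because a gain in a small clique can pay for a link in a large one. However, almost every move must still spend one link outside the largest clique.

**Theorem 7** *For $k\ge2$, every run satisfies $\eta\le\sqrt{2(k-1)BN}+O_{k,B}(N^{1/4})$.*

Proof:

By Lemma 3 there are at most $BN$ moves and $kBN$ links. Hence $\eta=O(\sqrt N)$. Let $j=\lceil N^{1/4}\rceil$ and assume $\eta>j$. Lemma 5(b) gives $|W_j|\le j+kBN/j=O(N^{3/4})$.

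Among the steps whose link lies in $K$, at most $j\eta$ have $|S\cap K|<j$, by Lemma 4. The others have their cliques inside $W_j$, by Lemma 5(a). By Lemma 3, at most $j\eta+B|W_j|=O(N^{3/4})$ moves add $k$ links inside $K$. Therefore $\binom\eta2\le(k-1)BN+O(N^{3/4})$. □

## 4 DOMAINS THAT STEER THE SEARCH

Can a greedy search reach these bounds? We shall superpose many small parity constraints, arranged so that each becomes learnable after certain others have been learned. This imitates recursive embedding, although we shall not need the formal definition of an embedded PI submodel.

Consider a sequence $C_1,C_2,\dots$ of subsets of $V$, called *checks*. One member of each check is its *owner*. The *own links* $L_t$ of $C_t$ are the pairs in $C_t$ that lie in no earlier check. A check *requires* each other check of which it contains an own link. A family of checks is *closed* if it includes everything its members require. The *graph* of a family consists of the own links of its members. Write $\Gamma$ for the graph of all the checks.

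**Definition 8 (Plan)** *The sequence is a **plan** if the following conditions hold:*

(P1) *Each check has either one or $k$ own links. The checks with one own link form a closed family.*

(P2) *The graph of every closed family is chordal.*

(P3) *The checks of each owner lie together in one clique of $\Gamma$. Some ordering of $V$ puts every owner before the other members of its checks.*

*A plan is **simple** if every move that extends a closed family to a closed family with one more check is simple.*

A move or step *completes* a check if it turns that check into a clique. A PDM *follows* the plan if, for every chordal $G\subseteq\Gamma$, the moves on $G$ with gain greater than $\delta$ are exactly those that complete a check.

**Lemma 9** *If a PDM follows a plan, ML returns $\Gamma$ however ties are broken. If the plan is simple, so does SML.*

Proof:

We show inductively that the current graph is the graph of a closed family. A check outside the family has none of its own links present. An adopted move $L$ completes some such check $C_t$, so $L\supseteq L_t$. If $L=L_t$, all other pairs of $C_t$ were present already, and the enlarged family is closed.

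During the initial single link passes, $L=L_t$ is automatic. While a check with one own link is missing, the first such check provides an acceptable move, by (P1) and (P2). These passes therefore add all such checks.

Every check still missing has $k$ own links, so again $L=L_t$. The first missing check always provides an acceptable $k$-link move. Hence the search cannot halt before it reaches $\Gamma$. □

Call $U\subseteq V$ a *near-clique* if at most $k$ of its pairs are not links of $\Gamma$. The clique of any step of a move on $G\subseteq\Gamma$ is a near-clique, and so are its subsets. Let $c(U)$ be the number of checks contained in $U$. We seek PDMs for which, with suitable constants $h_v$ and $\mu$,
$$\Big|H(U)-\sum_{v\in U}h_v+\mu\,c(U)\Big|\le\gamma\mu\quad\text{for all near-cliques }U.\tag{4}$$
By (2), the gain of each such step is then within $4\gamma\mu$ of $\mu$ times the number of checks it completes. So the PDM follows the plan if
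$$4k\gamma\le\delta/\mu<1-4k\gamma.\tag{5}$$

**Definition 10 (Bound, cost)** *A plan is **$d$-bounded** if each check has at most $d$ members, each variable owns at most $d$ checks, and each near-clique contains at most $d$ owners.*

*Let $b_v$ be the number of checks owned by $v$. The plan has **cost** at most $B'$ if there are integers $f_v\ge0$, with $f_v+b_v\le B'$, that have the following property. For each near-clique $U$, the checks owned by members of $U$ but not contained in $U$ can each be assigned to one of their members outside $U$, with at most $f_v$ checks assigned to $v$.*

The constants in the next two lemmas do not depend on $N$. Both constructions have rational probabilities, so both are empirical distributions of datasets.

**Lemma 11** *Fix $k$ and $d$, and let $\delta$ be small enough. Every $d$-bounded plan is followed by a strictly positive binary PDM that has $\Gamma$ as an I-map.*

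Proof:

Let the variables take values $\pm1$, and write $\chi_C$ for the product of the variables in $C$. For $0<\varepsilon<1/d$, put
$$P=2^{-N}\prod_v\Big(1+\varepsilon\sum_{C\text{ owned by }v}\chi_C\Big).$$
This distribution can be generated in the reverse of the order in (P3). Each $v$ independently selects at most one of its checks, each with probability $\varepsilon$. If it selects $C$, it is *active* and takes the value that makes $\chi_C=1$. Otherwise it is a fair coin. By (P3), $P$ factorizes over cliques of $\Gamma$, so $\Gamma$ is an I-map.

Let $U$ be a near-clique. Let $U^*$ be the union of the checks owned by its members, so that $|U^*|\le d^3$. Given the selections, consider the density of $U$ relative to the uniform distribution.

- If no member of $U$ is active, the density is 1.
- Suppose the only active member of $U^*$ lies in $U$ and selects $C$. The density is $1+\chi_C$ if $C\subseteq U$, and 1 otherwise. For each $C$, this event has probability $\varepsilon+O_d(\varepsilon^2)$.
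- The remaining cases have total probability $O_d(\varepsilon^2)$. In these cases the density is at most $2^d$, since inactive variables are independent fair coins.

The unconditional density is therefore $1+\phi$, where $\phi=\varepsilon\sum_{C\subseteq U}\chi_C+O_d(\varepsilon^2)$ uniformly. Under the uniform distribution, $\phi$ has mean zero and the $\chi_C$ are orthonormal. Expanding $(1+\phi)\ln(1+\phi)$ gives
$$H(U)=|U|-\mu\,c(U)+O_d(\varepsilon^3),\qquad\mu=\frac{\varepsilon^2}{2\ln2}.$$
This is (4) with $\gamma=O_d(\varepsilon)$. Choose a rational $\varepsilon$ with $2\delta<\mu<3\delta$. Then (5) holds when $\delta$ is small. □

To obtain the leading constants, we must use nearly all the entropy of a variable. We let each variable carry its own random coefficients, as in random linear network coding [6].

**Lemma 12** *Fix $k$, $d$ and $B>B'>0$. Let $q$ be large enough and put $\delta=(\log q)/B$. Every $d$-bounded plan of cost at most $B'$ is followed by a PDM that has at most $q$ values per variable and has $\Gamma$ as an I-map.*

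Proof:

Let $F$ be a finite field. Give each $v$ a uniform *key* $R_v\in(F^m)^{f_v}$. For each check $C$ and each member $w$ other than its owner, choose a uniform vector $\alpha_{C,w}\in F^{f_w}$. All these choices are independent. Put
$$Z_C=\sum_w\alpha_{C,w}\cdot R_w\in F^m.$$
The value of $v$ consists of $R_v$, together with $Z_C$ and the vectors $\alpha_{C,w}$ for every check $C$ that $v$ owns. By (P3), $\Gamma$ is an I-map.

Let $U$ be a near-clique, and condition on the keys and coefficients held by $U$. The sums $Z_C$ held by $U$ are then affine functions of the keys outside $U$. Their entropy is $\mu\operatorname{rank}A$, where $\mu=m\log|F|$. The coefficient matrix $A$ has a row for each check owned in $U$, and $f_w$ columns for each $w\notin U$.

The $c(U)$ rows with $C\subseteq U$ are zero. Let $r\le d^2$ be the number of other rows. The assignment in Definition 10 matches these rows to distinct columns in which they have random entries. The corresponding minor is a nonzero polynomial of degree $r$ in independent uniform elements of $F$. By the Schwartz–Zippel lemma, it vanishes with probability at most $r/|F|$. Hence
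$$r-d^4/|F|\le\mathbb E\operatorname{rank}A\le r=\sum_{v\in U}b_v-c(U).$$
The keys and coefficients contribute an entropy that is additive over $U$. So (4) holds with $\gamma=d^4/|F|$.

Fix $F$ so large that $4k\gamma<B'/B<1-4k\gamma$. Each variable has at most $|F|^{(m+d^2)B'}$ values. Take the largest $m$ for which this is at most $q$. Then $\delta/\mu\to B'/B$ as $q\to\infty$, which gives (5). □

## 5 LOWER BOUNDS

In both plans below, the *base* variables end up as a large clique. All other variables are *helpers*, and only helpers own checks. We pad each plan to exactly $N$ variables with variables that occur in no check.

The first plan borrows the convoy idea from the jeep problem [5]. A group of variables is joined to the base variables in turn. One member pays for the whole group until its entropy is spent, and is then left behind. Groups reduced to half size merge in pairs. Similar doubling gives logarithmic lower bounds in on-line coloring [8].

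**Theorem 13** *Fix $k\ge1$. In each case below, for all large $N$, there is a PDM on which both ML and SML return an I-map with the stated clique size.*

*(i) For $q=2$ and any sufficiently small fixed $\delta$: $\ \eta=\Omega(\log N)$.*

*(ii) For any sufficiently large fixed $B$ and any fixed $q\ge q_0(k,B)$: $\ \eta\ge(kB-O_k(B^{2/3}))\ln N$.*

Proof:

*The plan.* Let $g$ be a positive multiple of $k$ and let $b\ge2g$ be an integer. Put
$$\tau_l=\Big\lfloor\frac b{2g-l+1}\Big\rfloor\quad(1\le l\le g),\qquad\lambda=\sum_l\tau_l\ge b\ln2-\frac b{2g}-g.$$

Given $r\ge1$, we form disjoint *convoys* $j=1,\dots,r\lambda$. Convoy $j$ is a complete binary tree of *lists* $(v_1,\dots,v_{2g})$. It has $\max(1,\lceil(j-1)/\lambda\rceil)$ layers, called rounds. The leaves form round 0 and are disjoint. Each other list is the concatenation of the rear halves of its two children.

Let $X_j$ be the set of the last $k$ variables of the root list, and let $X_0=\emptyset$. The union of the $X_j$ is the base. A variable in the front half of a list is a *tanker*. It appears in no later list.

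The plan begins with all the start checks.

- **Start.** Each list of round 0 has an extra helper $w$. It owns $\{w,v_p\}$ for each $p$. It then owns $\{w,v_p,\dots,v_{p'}\}$ for $p<p'$, taken with $p'$ increasing and, for each $p'$, with $p$ decreasing. The own links are $wv_p$ and $v_pv_{p'}$, respectively.

We then take the convoys in order, and the lists of each convoy by increasing round. A list of round $i$ in convoy $j$ contributes the following checks.

- **Merge** (if $i\ge1$). For $p'=g+k,g+2k,\dots,2g$, and for each $p'$ with $p=g,\dots,1$, the tanker $v_p$ owns $\{v_p,\dots,v_{p'}\}\cup X_{i\lambda}$. The own links join $v_p$ to $v_{p'-k+1},\dots,v_{p'}$.
- **Advance.** Cut $i\lambda+1,\dots,(i+1)\lambda$ into consecutive blocks of lengths $\tau_1,\dots,\tau_g$, and discard all indices $\ge j$. The $l$-th block belongs to $v_l$. Take the indices $s$ in increasing order. If $s$ is in the block of $v_l$, then for $p=l,\dots,2g$ the tanker $v_l$ owns
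$$\{v_l,v_{\max(l,p-1)},v_p\}\cup X_{s-1}\cup X_s.$$
The own links join $v_p$ to $X_s$.

Each $X_j$ is joined to every earlier $X_s$, so the base is a clique of $\Gamma$ of size $kr\lambda$. At most $\lambda+1$ convoys have any given number of rounds. Hence there are fewer than $(2g+1)(\lambda+1)2^r$ variables.

Condition (P1) is immediate. For the ordering in (P3), put the extra helpers first and the base last. Order the other helpers by the round of their last list, and then by position in it. The checks of $w$ lie in the clique formed by $w$ and its list. The checks of a tanker $v_l$ lie in the clique formed by $v_l,\dots,v_{2g}$ and the sets $X_s$, $s<j$, to which $v_l$ is joined.

*Chordality and simplicity.* The own links of each check join one variable $a$ to a set $Q$. Define the *hull* $J$ of a check to be:

- the check itself, for a start check;
- $\{v_p,\dots,v_{p'}\}\cup X_1\cup\dots\cup X_{i\lambda}$, for a merge check;
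- $\{v_l,\dots,v_p\}\cup X_1\cup\dots\cup X_s$, for an advance check.

We claim:

(A) The hull is a clique in the graph of every closed family that contains the check.

(B) In the graph of the earlier checks, $J\setminus(Q\cup\{a\})$ separates $a$ from $Q$.

For (A), a link between two members of a list belongs to a check that contains the whole interval between them. A link from $v_p$ to $X_s$ belongs to an advance check. That check requires the links from $v_p$ to $X_{s-1}$, the links within $X_{s-1}\cup X_s$, and, if $p>l$, the links from $v_{p-1}$ to $X_s$. Base variables are themselves list members, so repeated use of these rules gives every pair in $J$.

For (B), consider each type of check.

- Before $\{w,v_p\}$, the variable $v_p$ is isolated. Before $\{w,v_p,\dots,v_{p'}\}$, the neighbors of $v_{p'}$ are $w,v_{p+1},\dots,v_{p'-1}$.
- Before a merge check, the variables of the two child subtrees have outside neighbors only in $X_1,\dots,X_{i\lambda}$. Every link between the two subtrees has an end in $\{v_{p+1},\dots,v_{p'-k}\}$.
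- Before an advance check, the variables of the current subtree have outside neighbors only in $X_1,\dots,X_s$. Among them, only $v_l,\dots,v_{p-1}$ are joined to $X_s$.

Suppose the graph of a closed family has a chordless cycle of length at least four. Take the last check that contributes a link $ax$ to it, where $x\in Q$. If this check contributes a second link $ax'$, then $xx'$ is a chord, by (A). Otherwise, by (B), the rest of the cycle contains a member of $J$ other than $a$ and $x$. By (A), that member is joined to both $a$ and $x$, which is impossible. This proves (P2).

By (B), every triangle of $\Gamma$ lies in the hull of the last check that contributes to it. Now extend a closed family to a closed family by one check $C$, and consider a new triangle. Its last contributing check cannot be in the old family, since by (A) the triangle would not be new. So that check is $C$. Every new clique therefore lies in the hull of $C$, and the plan is simple.

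*Cost.* Let $K$ be a clique of $\Gamma$. Its helpers lie in one list, apart from at most one extra helper $w$. This is clear if $K$ contains such a $w$. Otherwise, choose the helper in $K$ whose last list has the lowest round. Each other helper in $K$ shares some list with it, and remains with it up to that last list.

Say that a block *meets* a set if $X_s$ intersects the set for some $s$ in the block. The tankers in $K$ have disjoint blocks. A tanker of convoy $j$ is joined to no $X_s$ with $s<j$ beyond its own block. So at most one tanker in $K$ has a block that meets $K$.

A near-clique $U$ is a clique together with at most $k$ further variables. It therefore has at most $2g+k+1$ owners, of which at most $k+1$ are extra helpers. At most $2k+1$ tankers in $U$ have a block that meets $U$: at most $k$ outside the clique, at most one whose block meets the clique, and at most $k$ whose blocks meet the further variables.

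Assign the checks owned in $U$ but not contained in $U$ as follows.

- Start and merge checks number $O_k(g^2)$. Assign them arbitrarily.
- Assign an advance check with $X_s\not\subseteq U$ to a member of $X_s\setminus U$. A variable receives at most $2g$ of these from each owner.
- Assign the remaining advance checks arbitrarily. They have at most $2k+1$ owners. A variable other than the owner occurs in at most $2b/g+4g$ advance checks of that owner.

So $f_v=O_k(b/g+g^2)$ suffices. A tanker owns at most $b+g$ checks, and an extra helper owns $2g^2+g$. The plan has cost $b+O_k(b/g+g^2)$, and it is $d$-bounded with $d$ independent of $r$.

*Conclusion.* Take $r=\log N-O_{g,b}(1)$. For (i), put $g=k$ and $b=2k$, and apply Lemmas 9 and 11.

For (ii), put $g=k\lceil b^{1/3}\rceil$, and choose $b=B-O_k(B^{2/3})$ so that the cost is below $B$. Then $\lambda\ge B\ln2-O_k(B^{2/3})$. Lemmas 9 and 12 give $\eta\ge kr\lambda$, as required. □

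In that plan, a helper has to be joined to the base built so far before it can pay for the next link. A move that is not simple removes this need.

**Theorem 14** *Fix $k\ge2$. In each case below, for all large $N$, there is a PDM on which ML returns an I-map with the stated clique size.*

*(i) For $q=2$ and any sufficiently small fixed $\delta$: $\ \eta=\Omega(\sqrt N)$.*

*(ii) For any sufficiently large fixed $B$ and any fixed $q\ge q_0(k,B)$: $\ \eta\ge\sqrt{2(k-1)(B-O(k^3))N}$.*

Proof:

*The plan.* Let $\kappa=k-1$ and let $b\ge k$ be an integer. Cut the base $x_1,\dots,x_{m\kappa}$ into consecutive groups $Y_1,\dots,Y_m$ of size $\kappa$. Take the groups in order.

The group $Y_j=\{y_1,\dots,y_\kappa\}$ has a helper $y_0$. It owns $\{y_0,\dots,y_p,y_{p'}\}$ for $0\le p<p'\le\kappa$, ordered by $p'$ and then by $p$. Each of these checks has the single own link $y_py_{p'}$.

For each $s_0=0,b,2b,\dots$ below $(j-1)\kappa$, the group has a further helper $z$, called a *carrier*. It owns the following checks, in order.

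- The checks $\{z,y_1,\dots,y_p\}$ for $p=1,\dots,\kappa$, with own link $zy_p$.
- If $s_0>0$, the *entry* check $\{z\}\cup Y_j\cup\{x_{s_0-k+1},\dots,x_{s_0}\}$. Its own links join $z$ to these last $k$ variables.
- For $s_0<s\le\min(s_0+b,(j-1)\kappa)$, the *advance* check $\{z\}\cup Y_j\cup\{x_{s-1},x_s\}$, with $x_0$ omitted. Its $k$ own links join $x_s$ to $Y_j\cup\{z\}$.

The base is a clique of $\Gamma$, and (P1) and (P3) hold. There are at most $\kappa m^2/(2b)+(\kappa+2)m$ variables. We may therefore take $m\kappa=\sqrt{2\kappa bN}-O_{k,b}(1)$.

*Chordality.* Suppose that $Y_j$ is joined to an earlier $x_s$ in the graph of a closed family. Then $Y_j$ is a clique, it is joined to all of $x_1,\dots,x_s$, and the links $x_{i-1}x_i$ with $2\le i\le s$ are present. If $x_i$ begins a group, the link $x_{i-1}x_i$ forces that group to be joined to all earlier base variables. Otherwise it forces $x_i$ to be joined to the earlier members of its group. Thus $Y_j\cup\{x_1,\dots,x_s\}$ is a clique.

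It follows that the neighbors of each carrier form a clique. Delete the carriers, and then delete the groups from last to first. If a group is joined to an earlier one, delete its helper $y_0$ and then its members. Otherwise delete $y_\kappa,\dots,y_0$ in that order. At each deletion the remaining neighbors form a clique. This proves (P2).

*Cost.* No two helpers are joined in $\Gamma$, so a near-clique $U$ contains at most $k+1$ of them. The plan is thus $d$-bounded with $d$ independent of $m$.

Consider the checks owned in $U$ but not contained in $U$. Those that are not advance checks number $O(k^3)$, and we assign them arbitrarily. If an advance check has $x_{s-1}$ or $x_s$ outside $U$, assign it to that variable. This gives any variable at most $2(k+1)$ checks.

Assign each remaining check to a member of $Y_j\setminus U$. If $U$ contains only one carrier of $Y_j$, there are at most $b$ such checks for this group. Suppose instead that $U$ contains two carriers $z,z'$ of $Y_j$. For each such check of $z$, the variable $x_s$ lies in $U$, and it is either not joined to $z'$ or is one of the $k$ entry variables of $z'$. So each carrier has at most $2k$ such checks.

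We can therefore take $f_v=b+O(k^3)$ for base variables, which own nothing. For helpers we take $f_v=0$, and they own at most $b+k^2$ checks each. The cost is $b+O(k^3)$.

For (i), put $b=k$ and apply Lemmas 9 and 11. For (ii), choose $b=B-O(k^3)$ so that the cost is below $B$, and apply Lemmas 9 and 12. □

## 6 COMPLEXITY ANALYSIS

Fix $k$ and $\delta$, and let the variables be binary. For SML, Theorem 6 gives
$$2^\eta\le N^{(k\ln2)/\delta+o(1)}.$$
So SML, and single link search in particular, runs in polynomial time on every dataset. Junction tree inference in the returned network also takes polynomial time. No cap on clique size is needed for either conclusion.

For ML with $k\ge2$, the factor $2^\eta$ in (1) can be $2^{\Theta(\sqrt N)}$. This would matter less if it required exponentially many cases, since $n$ also appears in (1). It does not.

**Theorem 15** *Fix $k\ge2$ and a sufficiently small $\delta>0$. For all large $N$ there is a dataset of $N^{O(1)}$ cases on $N$ binary variables for which ML returns a clique of size $\Omega(\sqrt N)$.*

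Proof:

Let $P$ be the PDM of Theorem 14(i). Its base variables are independent fair coins. We have $\mu>2\delta$. For small $\delta$, each step of a move on $G\subseteq\Gamma$ has gain within $\delta/(2k)$ of $\mu$ times the number of checks it completes. By Lemma 9, it suffices to find a dataset for which this error is at most $\delta/k$.

Let $M\ge4$ be a constant. For $i=1,\dots,M$, draw an independent sample $D_i$ of $N^{3i}$ cases from $P$. Repeat each case of $D_i$ exactly $N^{3(M-i)}$ times. The resulting dataset has $MN^{3M}$ cases and gives each sample weight $1/M$. Write $\hat H$ and $\hat I$ for its entropies and mutual informations.

Helpers have bounded degree in $\Gamma$, so a near-clique that contains a helper has bounded size. With probability tending to one, $\hat H=H+o(1)$ uniformly over all sets of that size. This handles the steps whose clique contains a helper.

The other steps complete no check. It remains to show that $\hat I(a;a'\mid S)\le\delta/k$ whenever $a$, $a'$ and $S$ lie in the base.

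Let $s=|S|\le s^*=\lceil3M\log N\rceil$. Call $D_i$ *large* if $N^{3i}\ge2^sN$, and *small* if $N^{3i}\le2^s/N$. At most one sample is neither. Let $\ell(s)$ be the number of large samples. Then $\ell(s)-\ell(s+1)\le1$ and $\ell(s^*)=0$.

List the cases of the small samples in order, without the repetitions. There are at most $2^{s+1}/N$ of them. Call a case a *collision* if its configuration on $S$ has appeared earlier in the list. Given the earlier cases, this has probability at most $2/N$.

There are $\exp(O(\log^2N))$ choices of $a$, $S$ and a configuration on them. By Chernoff bounds, with probability tending to one, the following hold for all these choices:

- In each large sample, each configuration of $S\cup\{a\}$ has frequency $(1\pm N^{-1/4})2^{-s-1}$.
- In each small sample, the fraction of collisions is at most $4/N$.

Conditioning on the index of the sample gives
$$\hat H(a\mid S)\ge\ell(s)/M-o(1).\tag{6}$$

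For an upper bound, let $E$ be the event that the configuration of $S$ occurs in a small sample. On $E$, predict $a$ from the first listed case with that configuration. Let $Z$ indicate that $E$ occurs and the prediction is wrong. The small and large samples contribute $O(1/N)$ to the probability of $Z=1$, so this probability is at most $2/M$.

On $E$, the values of $S$ and $Z$ determine $a$. The complement of $E$ has probability at most $(\ell(s)+1)/M$. With $H_2$ the binary entropy function, it follows that
$$\hat H(a\mid S)\le H_2(2/M)+(\ell(s)+1)/M.\tag{7}$$

For $s<s^*$, apply (7) to $S$ and (6) to $S\cup\{a'\}$. This gives
$$\hat I(a;a'\mid S)\le H_2(2/M)+2/M+o(1).$$
For $s\ge s^*$, the same bound follows from (7) applied to a subset of $S$ of size $s^*$. A large constant $M$ makes the bound less than $\delta/k$. □

## 7 CONCLUSION

A fixed threshold keeps the cliques of single link search logarithmic in the number of variables. With one more link of lookahead, small overlapping dependencies can build a clique of order $\sqrt N$, even from a dataset of polynomial size. This lets ML reach structures that single link search cannot, but their full clique tables are superpolynomially large. Allowing only simple moves restores the logarithmic bound at every lookahead.

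The results are asymptotic, and they say little about small domains with very small thresholds. The leading constants are matched as $B$ grows, using alphabets that are large but independent of $N$. For binary variables we have determined the order in $N$, while the sharp dependence on $\delta$ remains open.
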